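# The Complexity of Voronoi Action Search: Sharp Dimension Dependence and Logarithmic Action Widths for Continuous POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of proposing actions from the Voronoi cell of the best action found so far, the rule behind Voronoi optimistic optimization (VOO) and Voronoi progressive widening (VPW). Near a nondegenerate maximum in $d$ dimensions, VOO reaches regret $\epsilon$ in $\mathrm{poly}(d)\,(4/3)^{d/2}\log(1/\epsilon)$ evaluations, with no assumption on its cells. This is sharp up to the polynomial factor, and the lower bound holds for every way of choosing which cell to sample. Shortening each proposal by a factor $\sqrt d$ removes the exponential term. The proof rests on a new inequality for random bisectors in convex bodies. As an application, the POMDP solver VOWSS needs only $O(\log(1/\epsilon))$ actions per belief node.

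## I. Introduction

An online solver for a partially observable Markov decision process (POMDP) with continuous actions can try only a few actions at each node. Progressive widening draws them uniformly. VOO, due to Kim et al. [2], draws some of them from the Voronoi cell of the current best action. Lim, Tomlin and Sunberg [1] brought this rule to POMDPs through VPW and the solvers VOWSS and VOMCPOW.

Two expectations motivate the rule: that it is much faster than uniform sampling, and that it scales well with dimension. Neither has been derived from hypotheses on the problem alone. The regret bound of [2], which the analysis in [1] inherits, assumes that the objective is radially symmetric near its optimum. It also assumes that the cells generated by the algorithm stay round and shrink at a fixed rate.

As stated in [1, Appendix A.2], the shrinkage condition cannot hold with a uniform rate. It asks that a new sample reduce the expected distance from *every* point of a cell to the sampled set by a fixed factor. A point at distance $r$ from the cell's center is approached with probability only $O(r^d)$.

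**Table I.** Actions needed for regret $\epsilon$, for $f(a)=-|a-a^*|^2$ on the unit ball.

| Proposal rule | Number of actions | Source |
|---|---|---|
| Uniform | order $\epsilon^{-d/2}$ | Volume bound |
| VOO | $\le \mathrm{poly}(d)(4/3)^{d/2}\log(1/\epsilon)$ | **Theorem 1** |
| Any cell sampler, including VPW | $\gtrsim(4/3)^{d/2}\log(1/\epsilon)$ | **Theorem 2** |
| Damped VOO | $\le\mathrm{poly}(d)\log(1/\epsilon)$ | **Theorem 1** |

We make three contributions. First, we confirm the first expectation and refute the second. VOO converges geometrically at any unique, interior, nondegenerate maximum, but each digit of accuracy costs $(4/3)^{d/2}$ evaluations in the worst case, up to polynomial factors. Second, we show that a one-line change makes this cost polynomial. Third, we extend the upper bound to inexact values and to VOWSS, whose query complexity then has an exponent of $1/\epsilon$ independent of $d$.

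Sections II and III give definitions and earlier work. Section IV describes the algorithms, and Section V states the results. The Appendix contains all proofs.

## II. Preliminaries

*1) Action search.* The action space $A\subset\mathbb R^d$, $d\ge2$, is a convex body (compact and convex with nonempty interior) of diameter $\ell$. The objective $f:A\to\mathbb R$ is bounded and Borel, with maximum $f^*$. The *gap* of $a$ is $f^*-f(a)$. Sampled actions $Y_1,Y_2,\dots$ are called *sites*, and the regret $\Delta_n$ is the least gap among the first $n$. The cell of a site $x$ is the convex body
$$\mathrm{Vor}(x)=\{a\in A:\ |a-x|\le|a-p|\text{ for every site }p\}.$$
We count evaluations of $f$ and assume that cells can be sampled exactly. The symbols $\lesssim,\gtrsim$ hide absolute constants, $B(x,r)$ is a Euclidean ball, and $\hat x=x/|x|$.

*2) POMDPs.* We consider horizon $D$, discount $\gamma\le 1$, initial belief $b_0$ and observation density $\mathcal Z$. A generative model $G(s,a)$ returns a next state, an observation and a reward. Rewards are bounded so that every discounted sum of at most $D$ of them lies in $[-V_{\max},V_{\max}]$. The optimal value functions at depth $t$ are $V_t^\star$ and $Q_t^\star$, and $bao$ is the Bayes update of $b$.

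## III. Additional Related Work

Resampling the best Voronoi cells goes back at least to Sambridge's neighbourhood algorithm in geophysics [3]. Zou et al. [4] give distance estimates for a Voronoi-based genetic algorithm. We know of no earlier geometric rate for best-cell sampling without assumptions on the cells, nor of a matching lower bound.

In planning, Hoerger et al. [5] report that VOMCPOW scales worse with action dimension than their hierarchical Voronoi trees. Weighted sparse sampling was analyzed for finite action sets in [6], and we use its importance sampling viewpoint. The recent guarantees of Lev-Yehudi and Indelman [7] improve the dependence on the horizon. They treat continuous actions by independent proposals, whose number is governed by the probability of a small ball.

Other comparison-based optimizers already achieve geometric rates with polynomial dependence on $d$, for example [8], with a better polynomial than ours. Our subject is the Voronoi rule itself.

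Our proofs borrow a contraction argument from pure adaptive search [9], positive definite kernels from the theory of spherical codes [10], and Borell's tail estimate [11]. Half-space measures of convex bodies are compared with exponential moments in [12]. The constant $(4/3)^{d/2}$ also appears in lattice sieving, under a heuristic assumption that points are uniform in a spherical shell [13]. Lemma 1 yields this constant in every convex body.

## IV. Voronoi Action Search

### A. VOO with Damping

**Algorithm 1.** The parameters are $\omega\in[0,1)$ and $\theta\in[d^{-1/2},1]$. Draw $Y_1$ uniformly from $A$ and make it the *incumbent* $x$. Then repeat:

1. With probability $\omega$, draw $Y$ uniformly from $A$.
2. Otherwise, draw $Z$ uniformly from $\mathrm{Vor}(x)$ and set $Y=x+\theta(Z-x)$. We call this a *local* step.
3. Add $Y$ to the sites. If $f(Y)>f(x)$, make $Y$ the incumbent.

The choice $\theta=1$ is VOO. We call $\theta=d^{-1/2}$ *damped VOO*. Define
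$$\beta_\theta=(1-\theta^2/4)^{d/2},\qquad\text{so that}\qquad \beta_1=(3/4)^{d/2},\quad \beta_{1/\sqrt d}\ge 7/8 .$$

### B. Cell Samplers

A *cell sampler with resolution $r$* repeatedly selects a site $x$ by an arbitrary rule, which may be randomized and may even know $f$. It then draws the next site from a density that is supported on $\mathrm{Vor}(x)$ and bounded by
$$2/\mathrm{vol}\big(\mathrm{Vor}(x)\cap B(x,r)\big).$$

This covers uniform sampling of a cell. It covers uniform sampling of $A$, by selecting cells in proportion to volume. It also covers $N(x,\Sigma)$ conditioned on the cell whenever $\Sigma\succeq r^2I$. Thus VOO and VPW, with exact uniform or Gaussian rejection sampling, are cell samplers however their values are estimated.

### C. VOWSS

**Algorithm 2** [1]. A belief node holds $C_s$ weighted particles $(s_i,w_i)$. At the root they are drawn independently from $b_0$ with equal weights.

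1. To compute $\hat V$, return $0$ at depth $D$. Otherwise run Algorithm 1 for $C_a$ samples, with $\hat Q$ in place of $f$, and return the largest $\hat Q$.
2. To compute $\hat Q(a)$, draw $(s_i',o_i,r_i)\sim G(s_i,a)$ for each $i$. Give child $j$ the particles $(s_i',w_i\mathcal Z(o_j|a,s_i'))_i$. Return
$$\hat Q(a)=\frac{\sum_j w_j\big(r_j+\gamma\hat V(\text{child }j)\big)}{\sum_j w_j}.$$

The recommended action $a_{\rm rec}$ is the final incumbent at the root.

## V. Convergence Analysis

### A. Regularity Conditions

We call $f$ *regular* if there are $\bar\Delta\in(0,\infty]$ and a $C^2$ function $F:\mathbb R^d\to\mathbb R$, with $0\prec\mu I\preceq-\nabla^2F\preceq LI$ and maximizer $a^*\in A$, such that for all $a\in A$:

(i) $f(a)=F(a)$ whenever $\max\{f(a),F(a)\}\ge F(a^*)-2\bar\Delta$;

(ii) $a+\nabla F(a)/L\in A$ whenever $F(a)\ge F(a^*)-\bar\Delta$.

Put $\kappa=L/\mu$. Away from its top level sets, $f$ may be multimodal and discontinuous.

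A continuous $f$ is regular if its maximizer is unique and interior, and $f$ is $C^2$ near it with negative definite Hessian. Indeed, take for $F$ the quadratic Taylor polynomial plus the remainder times a cutoff of small support, and take $\bar\Delta$ small. The function $-|a-a^*|^2$ is regular on every $A\ni a^*$, with $\kappa=1$ and $\bar\Delta=\infty$.

Let $p_0$ be the fraction of $A$ with gap at most $\bar\Delta/2$. If $\bar\Delta<\infty$, we require $\omega>0$ and set $T_0=1/(\omega p_0)$. Otherwise $T_0=0$. This is the cost of locating the right basin, and it does not depend on $\epsilon$.

### B. Upper Bound

**Theorem 1 (Geometric Convergence).** *For an absolute constant $C$, let*
$$T=\frac{C\,d^9\,\kappa\log(2\kappa)}{(1-\omega)^2\,\beta_\theta}.$$
*Let $f$ be regular, $0<\epsilon\le L\ell^2$, $u\ge1$ and $\Lambda=\log(L\ell^2/\epsilon)$. Then Algorithm 1 satisfies $\mathbb P(\Delta_n>\epsilon)\le4e^{-u}$ whenever*
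$$n\ge T_0u+T(\Lambda+u).\tag{1}$$
*Moreover, from any finite set of sites whose best member is the incumbent and has gap at most $\bar\Delta$, the gap falls to at most $\epsilon$ within $T(\Lambda+u)/2$ steps with probability at least $1-3e^{-u}$.*

The proof uses three lemmas. The first bounds the fraction of a cell that one sample removes, whatever the shape of the cell.

**Lemma 1 (Random Bisector Inequality).** *Let $X,Z$ be independent and uniform in a convex body $K\ni0$. Then*
$$\mathbb P\big(|X-\theta Z|<|X|\big)\gtrsim d^{-7/2}\beta_\theta .$$

The *radius* of the incumbent's cell is $\rho=\max_{a\in\mathrm{Vor}(x)}|a-x|$. Its *scale* is the number $R=2^j$, $j\in\mathbb Z$, with $R\le\rho<2R$.

**Lemma 2 (Halving Time).** *For any $f$ and any finite set of sites, the expected number of steps until the incumbent or the scale changes is at most $H$, where*
$$H\lesssim \frac{d^{11/2}\log d}{(1-\omega)\beta_\theta}.$$

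**Lemma 3 (Gradient Step).** *Let $f$ be regular, and let the best site $x$ have gap $\Delta\le\bar\Delta$. Then $x+\nabla F(x)/L\in\mathrm{Vor}(x)$. Furthermore,*
$$\rho\ge\kappa^{-1}\sqrt{2\Delta/\mu},\qquad F\big(x+\theta\nabla F(x)/L\big)\ge F(x)+\theta\Delta/\kappa .$$

By Lemma 2 the cell shrinks until the incumbent changes. By Lemma 3 it cannot shrink past the gradient step, so an improvement must occur. A new incumbent may have a much larger cell than its predecessor, and a counting argument bounds the total cost of these expansions.

### C. Lower Bound

**Theorem 2 (Cell Sampling Barrier).** *There are absolute constants $d_0,C$ such that the following holds. Let $A$ be the unit ball, $d\ge d_0$, $0<r\le1/(2d)$ and $a^*\in A$. Every cell sampler with resolution $r$ and $|Y_1-a^*|\ge r$ satisfies, for all $n$,*
$$\mathbb E\,\log^+\frac{r}{\min_{i\le n}|Y_i-a^*|}\le 8+Cn(3/4)^{d/2}.$$

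Take $f(a)=-|a-a^*|^2$, $r=1/(2d)$, $\omega\le0.9$, $\epsilon\le d^{-3}$ and $d$ large. Let $n_\epsilon$ be the least budget with which VOO attains regret $\epsilon$ with probability $2/3$. Its first sample satisfies the hypothesis with probability at least $1-r^d$. Markov's inequality and Theorem 1 therefore give
$$(4/3)^{d/2}\log(1/\epsilon)\ \lesssim\ n_\epsilon\ \lesssim\ d^9(4/3)^{d/2}\log(1/\epsilon).$$
Damped VOO needs only $O(d^9\log(1/\epsilon))$ samples on the same problem.

### D. Guarantees for POMDPs

We assume the following.

(a) For every $t<D$ and every belief $b$ reached by $t$ updates, $Q_t^\star(b,\cdot)$ is regular, with common $\mu,L,\bar\Delta$ and a common positive lower bound $p_0$.

(b) $\mathcal Z>0$. For every sequence of at most $D$ actions and observations, the likelihood $\prod_k\mathcal Z(o_k|a_{k-1},s_k)$ of any state trajectory is at most $M$ times its mean over trajectories generated from $b_0$ by those actions.

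Condition (b) is a pointwise form of the bounded Rényi divergence condition of [1], [6].

**Theorem 3 (Logarithmic Action Width).** *Assume (a) and (b), and let $0<\eta\le\min\{V_{\max},L\ell^2\}$. Let $C_a$ be the least integer satisfying (1) for $\epsilon=\eta/2$ and $u=\log(16V_{\max}/\eta)$. Put $\Gamma=2+4d\kappa C_a/\theta$. Suppose that $12\,C_a\eta\,\Gamma^{D-1}<\bar\Delta$ and, for a large absolute constant $C$,*
$$C_s\ge C\,(MV_{\max}/\eta)^2\big(DC_a+D\log C_s+\log(V_{\max}/\eta)\big).$$
*Then both $\mathbb E|\hat V-V_0^\star(b_0)|$ and $\mathbb E[V_0^\star(b_0)-Q_0^\star(b_0,a_{\rm rec})]$ are at most $4\eta\Gamma^D$.*

For a fixed problem, $C_a$ and $\Gamma$ are $O(\log(1/\eta))$, so the condition involving $\bar\Delta$ holds for small $\eta$. Error $\epsilon$ is therefore attained with
$$C_a=O(\log(1/\epsilon)),\qquad C_s=O\big(\epsilon^{-2}\log^{2D+1}(1/\epsilon)\big),$$
and $\epsilon^{-2D}\,\mathrm{polylog}(1/\epsilon)$ calls to $G$. Uniform proposals need an action width of order $\epsilon^{-d/2}$, because the $\epsilon$-optimal set has volume $O(\epsilon^{d/2})$. If $\bar\Delta=\infty$ and $\theta=d^{-1/2}$, the number of calls is also polynomial in $d$ when the other parameters are fixed.

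The theorem uses the following robust version of Theorem 1.

**Lemma 4 (Inexact Values).** *Let $f$ be regular with $|f|\le V_{\max}$. Run Algorithm 1 on recorded values that are within $\delta$ of $f$. The errors may be adversarial, but each is fixed before the randomness of later steps is drawn. If $n$ satisfies (1) and $4n\delta<\bar\Delta$, then*
$$\mathbb E\Delta_n\le\epsilon+8V_{\max}e^{-u}+4d\kappa n\delta/\theta .$$

## VI. Conclusion

Best-cell sampling converges geometrically because the best cell contains a gradient step. It is exponentially slow in high dimension because a uniform sample lies so far from the center that its bisector removes almost nothing. Damping brings the bisector close enough to remove an inverse polynomial fraction.

Several questions remain. We have not optimized the factor $d^9$. Our upper bounds exclude nonsmooth maxima and boundary maxima with nonzero gradient. They also require values that are not revised. For VOMCPOW, which revises its estimates during search, we prove only the lower bound, and only without the cap on rejections used in the experiments of [1].

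## Appendix: Mathematical Proofs

### 1) Elementary Tools

Throughout, $\tau=1/(4d)$ and $W=4/(\theta\tau^2)$. Thus $(1-\tau)^d\ge3/4$, $(1+\tau)^2\le2$ and $\log W\lesssim\log d$.

**(F1) Contraction.** Let $Y$ be uniform in a convex body containing $q$, and let $t\in[0,1]$. If $(1-t)E+tq\subset E'$, then
$$\mathbb P(Y\in E')\ge(1-t)^d\,\mathbb P(Y\in E).$$
Indeed, the contraction maps the body into itself and has Jacobian $(1-t)^d$. By mixing, the inequality also holds for the next sample of Algorithm 1 whenever $q\in x+\theta(\mathrm{Vor}(x)-x)$.

**(F2) Nearly obtuse vectors.** At most $4d$ unit vectors can have pairwise inner products at most $2\tau$.

To see this, take $m$ such vectors and sum $(t+1)(t-2\tau)$ over all $m^2$ entries $t$ of their Gram matrix. Off-diagonal terms are nonpositive, so the sum is at most $2m$. The matrix is positive semidefinite with trace $m$ and rank at most $d$. Hence $\sum t\ge0$ and $\sum t^2\ge m^2/d$, so the sum is at least $m^2/(2d)$.

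**(F3) Trials.** Consider a possibly stopped sequence of trials, each succeeding with conditional probability at least $p$. For $m\ge u\ge1$, the probability of more than $9m/p$ trials with at most $m$ successes is at most $e^{-u}$. This is Chernoff's bound for the first $\lceil8m/p\rceil$ trials.

We also use the Brunn–Minkowski inequality: for nonempty Borel sets,
$$\mathrm{vol}((1-t)E+tE')^{1/d}\ge(1-t)\mathrm{vol}(E)^{1/d}+t\,\mathrm{vol}(E')^{1/d}.$$

### 2) Proof of Lemma 1

Let $\nu$ be the uniform law on $K$. The event in question is $\langle X,\hat Z\rangle>\theta|Z|/2$.

**Step 1: Shells.** Choose $r$ with $\nu(B(0,r))=2/3$. The midpoint of a point in $B(0,r)$ and a point outside $B(0,3r)$ lies outside $B(0,r)$. By Brunn–Minkowski and the AM–GM inequality,
$$\tfrac13\ge\big(\tfrac23\,\nu\{|x|>3r\}\big)^{1/2}.$$
So $\{r\le|x|\le3r\}$ has mass at least $1/6$. Its intersection with $K$ is covered by $2d$ disjoint shells of the form
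$$S=\{x\in K:\ R\le|x|<(1+1/d)R\}.$$

Fix one shell and rescale so that $R=1$. Set $c=\theta(1+1/d)/2\le3/4$, and for $z\in S$ put
$$P_z(t)=\nu\{x:\langle x,\hat z\rangle\ge t\}.$$
Given $Z=z$, the event has probability at least $P_z(c)$.

**Step 2: Tails bound exponential moments.** Let $h=\max_{x\in K}\langle x,\hat z\rangle$. Since $z\in K$, we have $h\ge1$. By Brunn–Minkowski, $\psi=P_z^{1/d}$ is concave on $(-\infty,h]$.

Write the right derivative of $\psi$ at $c$ as $-\lambda_z\psi(c)/d$. Since $\psi$ is nonincreasing and $\psi(1)\ge0$, we have $0\le\lambda_z\le d/(1-c)\le4d$. The tangent line at $c$ gives
$$P_z(t)\le P_z(c)\,e^{-\lambda_z(t-c)}\qquad\text{for all }t.$$

Split $S$ into the sets $S_k=\{z:k\le\lambda_z<k+1\}$, $k=0,\dots,4d$. For $z\in S_k$ and $|t|\le2$, we get $P_z(t)\le e^3P_z(c)e^{-k(t-c)}$. For $x\in S$, we have $|\langle x,\hat z\rangle|\le2$ and $\langle\hat x,\hat z\rangle\le\langle x,\hat z\rangle+1/d$. Therefore
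$$\int_Se^{k\langle\hat x,\hat z\rangle}d\nu(x)\le e^4\Big(e^{-2k}P_z(-2)+\int_{-2}^2ke^{kt}P_z(t)\,dt\Big)\lesssim d\,e^{kc}P_z(c).\tag{2}$$

**Step 3: The sphere minimizes these moments.** Let $\sigma$ be the uniform law on the unit sphere, and let $\sigma_c=\sigma\{v:v_1\ge c\}$. For a signed measure $\pi$ on the sphere, put
$$\mathcal I(\pi)=\iint e^{k\langle v,v'\rangle}d\pi(v)\,d\pi(v').$$
The kernel is positive semidefinite, by its power series. Its integral against $\sigma$ in one variable is constant in the other. So every probability measure $\pi$ satisfies $0\le\mathcal I(\pi-\sigma)=\mathcal I(\pi)-\mathcal I(\sigma)$, and hence $\mathcal I(\pi)\ge e^{kc}\sigma_c$.

Apply this to the law of $\hat X$ given $X\in S_k$, and integrate (2) over $z\in S_k$. The factor $e^{kc}$ cancels, leaving
$$\int_{S_k}P_z(c)\,d\nu(z)\gtrsim\nu(S_k)^2\sigma_c/d .$$

**Step 4: Summation.** Over all shells there are $O(d^2)$ disjoint sets $S_k$, with total mass at least $1/6$. By Cauchy–Schwarz, the desired probability is $\gtrsim\sigma_c/d^3$.

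The cap $\{v_1\ge c\}$ projects onto a $(d-1)$-dimensional ball of radius $\sqrt{1-c^2}$. This gives $\sigma_c\gtrsim d^{-1/2}(1-c^2)^{d/2}$. Finally, $c^2\le\min\{9/16,\ \theta^2/4+1/d\}$, so $(1-c^2)^{d/2}\gtrsim\beta_\theta$. ∎

### 3) Proof of Lemma 2

Translate the incumbent to $0$, and consider the steps that start with this incumbent and the initial scale $R$. Let $K$ be the current cell and $s=\tau^2\theta R$. Call a sample *short* if $|Y|\le s$.

**Step 1: Short samples are few.** Before each step, choose a unit vector $v$ with $Rv\in K$. Call the sample a *probe* if $|Y-\tau\theta Rv|\le s$. By (F1) with $q=\theta Rv$ and $t=\tau$, the conditional probability of a probe is at least $3/4$ times that of a short sample.

A probe has the form $Y=\tau\theta R(v+e)$ with $|e|\le\tau$. If $v'$ is chosen at a later step, then $Rv'$ is at least as close to $0$ as to $Y$. Thus $2R\langle v',Y\rangle\le|Y|^2$, so
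$$\langle v',v+e\rangle\le\tau\theta(1+\tau)^2/2\le\tau .$$
Hence $\langle v,v'\rangle\le2\tau$. By (F2) there are at most $4d$ probes, so the expected number of short samples is at most $16d/3$.

**Step 2: A potential.** Define
$$\Phi=\log\frac{\mathrm{vol}\,K}{\mathrm{vol}(K\cap B(0,s/2))}.$$
Since $K\subset B(0,2R)$, we have $K/W\subset K\cap B(0,s/2)$. Thus $0\le\Phi\le d\log W$.

Let $\zeta\in[0,1]$ be the fraction of the cell of $0$ removed by a step. A sample that is not short leaves $K\cap B(0,s/2)$ unchanged, so it lowers $\Phi$ by at least $\zeta$. A short sample raises $\Phi$ by at most $d\log W$. Summing over the steps,
$$\mathbb E\sum\zeta\le d\log W+\tfrac{16d}{3}(1+d\log W)\lesssim d^2\log d .$$
By Lemma 1, each $\zeta$ has conditional mean $\gtrsim(1-\omega)d^{-7/2}\beta_\theta$. Dividing proves the lemma. ∎

### 4) Proofs of Lemma 3 and Theorem 1

*Proof of Lemma 3.* Let $g=\nabla F(x)$. We have
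$$F(y)\ge F(x)+\langle g,y-x\rangle-\tfrac L2|y-x|^2 .\tag{3}$$
The right side exceeds $F(x)$ on the open ball with center $x+g/L$ and radius $|g|/L$. By (i), this ball contains no site. Its center lies in $A$ by (ii), and therefore in $\mathrm{Vor}(x)$. Strong concavity gives $|g|^2\ge2\mu\Delta$. The two inequalities follow from $\rho\ge|g|/L$ and from (3) at $y=x+\theta g/L$. ∎

*Proof of Theorem 1.* We prove the second assertion first, counting only steps that start with gap above $\epsilon$. A *round* is a maximal run of steps starting with the same incumbent and scale. Label it $(i,j)$ if it has the $i$th incumbent and scale $2^j$. The cell of a fixed site can only shrink, so labels do not repeat.

**Step 1: Number of incumbents.** Let $q=x+\theta\nabla F(x)/L$. By concavity and Lemma 3, contraction toward $q$ with $t=\tau$ maps $\{F>F(x)\}$ into $\{F\ge F(x)+\tau\theta\Delta/\kappa\}$. By (F1), given the past and given that the incumbent changes, the gap is multiplied by at most $1-\tau\theta/\kappa$ with probability at least $3/4$.

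The initial gap is at most $L\ell^2/2$, so there are at most $1+\kappa\Lambda/(\tau\theta)$ such reductions. By (F3), except with probability $e^{-u}$, the number of incumbents is at most
$$I=C_1d\kappa(\Lambda+u)/\theta,$$
where $C_1$ is absolute.

**Step 2: Near rounds.** If the $i$th incumbent has gap $\Delta$, put $\varrho_i=\sqrt{2\Delta/\mu}$. This incumbent and all later ones lie in $B(a^*,\varrho_i)$. Call a round $(i,j)$ *near* if $2^j<W\varrho_i$, and *far* otherwise. Lemma 3 gives $2^j>\varrho_i/(2\kappa)$. So each incumbent has at most $1+\log_2(2W\kappa)$ near rounds.

**Step 3: Far rounds.** Call a far round of scale $R$ *marked* if its first step is local and has $|Z-x|\ge\tau R/2$. Its *direction* is then $v=(Z-x)/|Z-x|$.

Contraction with $t=\tau$ toward a cell point at distance $R$ from $x$ maps $\{z:|z-x|<\tau R/2\}$ into its complement. By (F1), each far round is marked with conditional probability at least $3(1-\omega)/7$.

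Consider two marked rounds with $i<i'$ and $R'\ge WR$, using primes for the later one. The first sample of the earlier round is $Y=x+rv$, where $\theta\tau R/2\le r\le2R$. Also
$$|x-x'|\le2\varrho_i\le2R/W\le\tau r .$$
So $Y-x'=r(v+e)$ with $|e|\le\tau$. Since $Y$ is a site when $Z'$ is drawn from the cell of $x'$, we have $2\langle Z'-x',Y-x'\rangle\le|Y-x'|^2$. Hence
$$\langle v',v+e\rangle\le\frac{r}{|Z'-x'|}\le\frac{4R}{\tau R'}\le\tau,\qquad\text{so}\qquad\langle v,v'\rangle\le2\tau .$$

Let $k=\lceil\log_2W\rceil$. Group the marked rounds by the value of $j-i$ and the residue of $i$ modulo $k$. Any two rounds in a group, taken in time order, satisfy $i<i'$ and $R'\ge WR$. By (F2), each group has at most $4d$ members.

Far scales lie in $[\sqrt{\epsilon/L},\ell]$, so $j$ ranges over at most $1+\Lambda$ consecutive integers. On the event of Step 1, there are therefore at most $4dk(I+1+\Lambda)$ marked rounds. By (F3), outside a further event of probability $e^{-u}$, the number of far rounds is $\lesssim I\,d\log d/(1-\omega)$.

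**Step 4: Number of steps.** Using $1/\theta\le\sqrt d$, the total number of rounds is now
$$\lesssim\frac{d^{5/2}\log d\cdot\kappa\log(2\kappa)}{1-\omega}\,(\Lambda+u).$$
Split time into blocks of $\lceil2H\rceil$ steps. By Lemma 2 and Markov's inequality, the round in progress at the start of a block ends within that block with conditional probability at least $1/2$. By (F3), outside a third event of probability $e^{-u}$, the number of steps is $\lesssim H$ times the last display. Since $d^8\log^2d\lesssim d^9$, the second assertion follows.

**Step 5: Reaching the basin.** Let $m=\lfloor T_0u\rfloor+1$. Except with probability $e^{-u}$, one of the first $m$ samples has gap at most $\bar\Delta/2$. This is trivial if $\bar\Delta=\infty$, and otherwise each step achieves it with conditional probability at least $\omega p_0$. Condition (1) leaves at least $T(\Lambda+u)/2$ further steps, so the first assertion follows from the second. ∎

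### 5) Proof of Theorem 2

Let $s_n$ be the minimum of $r$ and all pairwise distances among $a^*,Y_1,\dots,Y_n$. Then $s_1=r$, and it suffices to bound $\mathbb E\log(r/s_n)$. We divide time into stages of at most $N=\lfloor1/(1000\beta_1)\rfloor$ samples. In Steps 1–4, we condition on the past at the start of a stage, write $s$ for the value of $s_n$ at that time, and put $R=s/4$.

**Step 1: Cap volumes.** Let $\varphi(v)$ be the fraction of $B(0,R)$ that is closer to $v$ than to $0$, with $\varphi(0)=1/2$. This function is radial, nonincreasing and $(d/R)$-Lipschitz, and it vanishes for $|v|\ge2R$. For $|v|<2R$, the cap lies in a ball of radius $(R^2-|v|^2/4)^{1/2}$. So
$$\varphi(v)\le\xi:=(15/16)^{d/2}\qquad\text{for }|v|\ge R/2 .$$

The average of $\varphi$ over $B(0,R)$ is at most $\beta_1$. Indeed, for fixed nonzero $a\in B(0,R)$, the points $v\in B(0,R)$ with $|a-v|<|a|$ lie in
$$B(0,R)\cap B(R\hat a,R)\subset B\big(R\hat a/2,\ \sqrt3R/2\big).$$

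For every $x\in A$, the set $A\cap B(x,R)$ contains a half-ball of radius $R-R^2$. For $x\neq0$, take the one centered at $x-R^2\hat x$ and pointing along $-\hat x$. Since $R\le1/(2d)$, the set $A$ fills at least a quarter of $B(x,R)$.

**Step 2: Good configurations.** Call time $n$ *good* if $s_n\ge R/2$ and every site $x$ satisfies
$$\sum_{\text{sites }p\ne x}\varphi(p-x)\le1/8 .$$
The start of the stage is good. End the stage after $N$ samples or at the first time that is not good, whichever comes first.

At a good time, every cell $\mathrm{Vor}(x)$ fills at least $1/4-1/8$ of $B(x,R)$. Given the selected site, each sample of the stage therefore has density at most $16/\mathrm{vol}\,B(0,R)$.

**Step 3: Loss of separation.** The nearest site to a new sample is the selected site. Let $s'$ be the value of $s_n$ at the end of the stage. A union bound over the samples, and over the balls around $a^*$ and the selected site, gives
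$$\mathbb P(s'<yR/2)\le32N(y/2)^d\le3^{-d/2}y^d\qquad(0<y\le1).\tag{4}$$
In particular, $\mathbb E\log(s/s')\le\log8+1<4$.

**Step 4: Most stages have full length.** Let $\tilde\varphi=\min\{\varphi,\xi\}$, and let $\varphi_R$ be the value of $\varphi$ at radius $R$. The density bound and the inequality $\varphi\le\varphi_R+(\varphi-\varphi_R)_+$ give, for any fixed $a$,
$$\mathbb E[\tilde\varphi(Y-a)\mid\text{past}]\le\varphi_R+16(\beta_1-\varphi_R)\le16\beta_1 .$$
Let $U(a)$ be the sum of $\tilde\varphi(Y-a)$ over the samples remaining in the stage after a given time. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E\,e^{U(a)/\xi}\le e^{32N\beta_1/\xi}$. Hence
$$\mathbb P\big(U(a)>1/16\big)\le e^{-0.03/\xi}.$$

Whenever a sample $Y$ is drawn, fix an $R/(32dN)$-net of $B(Y,2R)$ with at most $(1+128dN)^d=e^{O(d^2)}$ points. Apply the last bound to each net point and the subsequent samples. Since $1/\xi$ is exponential in $d$, all these sums are at most $1/16$ with probability $1-o(1)$ as $d\to\infty$.

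On this event, take any point $a$ and sum $\tilde\varphi(p-a)$ over all sites $p$.

- Sites from before the stage are $4R$-separated, so they contribute at most $\xi$.
- The first sample of the stage within $2R$ of $a$ contributes at most $\xi$, and earlier samples of the stage contribute nothing.
- Later samples contribute at most $1/16+1/32$, by the net and the Lipschitz bound.

The total is at most $1/8$ for large $d$. If also $s'\ge R/2$, then $\tilde\varphi=\varphi$ on differences of distinct sites, so every time in the stage is good. By (4), for $d\ge d_0$ the stage has length $N$ with probability at least $1/2$.

**Step 5: Summation.** Let $J\le n$ be the number of stages that begin before time $n$. Whether a stage is counted is known when it begins. Step 3 therefore gives $\mathbb E\log(r/s_n)\le4\,\mathbb EJ$. At most $n/N+1$ of these stages have full length, so Step 4 gives $\mathbb EJ/2\le n/N+1$. Thus $\mathbb E\log(r/s_n)\le8+8n/N$. ∎

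### 6) Proofs of Lemma 4 and Theorem 3

*Proof of Lemma 4.*

**Step 1: A clean entry.** Call a sample *clean* if its gap is at most $\bar\Delta$ and its true value exceeds all earlier true values by more than $2\delta$. A clean sample is both the best site and the recorded incumbent.

As in Step 5 of Theorem 1, except with probability $e^{-u}$, one of the first $m=\lfloor T_0u\rfloor+1$ samples has gap at most $\bar\Delta/2$. Then one of these $m$ samples is clean. Otherwise the first gap would exceed $\bar\Delta$, and each step ending with regret at most $\bar\Delta$ would lower the regret by at most $2\delta$. This would force $\Delta_m\ge\bar\Delta-2m\delta>\bar\Delta/2$.

**Step 2: Coupling.** From the first clean sample, start a run with exact values and the same random numbers. Call a step of the exact run a *tie* if $|f(Y)-f(x)|\le2\delta$. The two runs agree until the first tie. So $\Delta_n$ is at most the final regret of the exact run plus the sum, over its ties, of the gap just before each tie.

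Suppose the exact run has gap $\Delta>0$, and put $t=4\kappa\delta/(\theta\Delta)$. If $t\le1$, then by Lemma 3 contraction toward $x+\theta\nabla F(x)/L$ maps $\{F\ge F(x)-2\delta\}$ into $\{F\ge F(x)+2\delta\}$. Level sets of $F$ have measure zero. By (i) and (F1), a tie therefore has conditional probability at most $1-(1-t)^d\le dt$. The bound $dt$ is trivial if $t>1$.

Each step thus adds at most $\Delta\cdot dt=4d\kappa\delta/\theta$ to the expected sum. The exact run ends with regret at most $\epsilon$ except with probability $3e^{-u}$, by Theorem 1. All gaps are at most $2V_{\max}$, so the exceptional events contribute at most $8V_{\max}e^{-u}$. ∎

*Proof of Theorem 3.* The actions at a node depend on its particles, so concentration for a fixed action does not apply directly. We use the fact that this dependence passes only through comparisons.

**Step 1: An expanded tree.** Give each belief node an independent seed containing separate random numbers for each step of Algorithm 1. Its $k$th action is determined by the seed and by the binary string recording which of the earlier actions became incumbents.

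Attach an action node to each of these fewer than $2^{C_a}$ strings. Give it its own simulator randomness and $C_s$ child belief nodes, and continue to depth $D$. VOWSS can be run inside this tree. The tree has at most $D(2^{C_a}C_s)^D$ action nodes, and the actions along any fixed path depend only on seeds.

**Step 2: Particle errors.** Fix an action node at depth $t$ and condition on the seeds along its path. The particle trajectories along that path are then independent and identically distributed. Condition further on the at most $t$ particles that supplied the observations on the path. This fixes the exact belief $b$ and the action $a$, and leaves the other particles independent.

Normalize the weights so that those of the other particles have mean one. By (b), all weights lie in $(0,M]$. For the other particles, Bayes' rule shows that
$$w_i\big(r_i+\gamma V_{t+1}^\star(bao_i)-Q_t^\star(b,a)\big)$$
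has mean zero. Each such term has absolute value at most $2MV_{\max}$. The conditioned particles contribute at most $2DMV_{\max}\le\eta C_s/4$ in total. Hoeffding's inequality gives
$$\sum_iw_i\ge\frac{C_s}2,\qquad\left|\frac{\sum_iw_i\big(r_i+\gamma V^\star_{t+1}(bao_i)\big)}{\sum_iw_i}-Q_t^\star(b,a)\right|\le\eta,\tag{5}$$
except with probability $3\exp(-cC_s\eta^2/(MV_{\max})^2)$, for an absolute $c>0$.

**Step 3: Errors of the children.** Put $\delta_t=3\eta\Gamma^{D-1-t}$. For the analysis only, define a *clipped* algorithm that projects each depth-$t$ estimate $\hat Q$ onto $[Q_t^\star-\delta_t,Q_t^\star+\delta_t]$ before using it.

Since $4C_a\delta_t<\bar\Delta$, Lemma 4 applies at every belief node, conditionally on its history and particles. The expected regret there is at most $\eta+(\Gamma-2)\delta_t$. Consequently, the clipped value $\tilde V$ and the final incumbent $\tilde a$ satisfy
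$$\mathbb E|\tilde V-V_t^\star|\le\eta+(\Gamma-1)\delta_t,\qquad\mathbb E[V_t^\star-Q_t^\star(\tilde a)]\le\eta+\Gamma\delta_t.\tag{6}$$

Fix an action node at depth $t<D-1$. Condition on all randomness along its path, including its own simulator outputs. The errors $e_j=|\tilde V_j-V_{t+1}^\star(bao_j)|$ of its children are then independent and lie in $[0,2V_{\max}]$. When (5) holds, each ratio $w_j/\sum_iw_i$ is at most $2M/C_s$. By (6) and Hoeffding's inequality,
$$\frac{\sum_jw_je_j}{\sum_jw_j}\le2\eta+(\Gamma-1)\delta_{t+1},\tag{7}$$
except with probability $\exp(-C_s\eta^2/(4MV_{\max}^2))$.

**Step 4: Removing the clipping.** By the choice of $C_s$ and a union bound, (5) and (7) hold throughout the expanded tree, except with probability $\eta/(2V_{\max})$. On that event, each estimate at depth $t<D-1$ has error before clipping at most
$$3\eta+(\Gamma-1)\delta_{t+1}\le\Gamma\delta_{t+1}=\delta_t .$$
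At depth $D-1$, the error is at most $\eta\le\delta_{D-1}$ by (5). So no clipping occurs, and the clipped algorithm coincides with VOWSS.

The exceptional event adds at most $\eta$ to either expectation in the theorem. By (6) at the root, both are at most $2\eta+\Gamma\delta_0\le4\eta\Gamma^D$. ∎
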